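# The size of Lagrangian branch–and–bound trees for three and four unrelated parallel machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many branch–and–bound nodes are needed to solve $R||C_{\max}$ when the bounds come from the Lagrangian relaxation of the assignment constraints. Åblad, Strömberg, and Spensieri proved that this relaxation is exact for two machines. We construct three-machine instances with $n$ tasks and processing times between 10 and 50 for which every tree has $\Omega(2^{n/3}/n)$ leaves. This holds with optimal multipliers, unlimited variable fixing, a dominance criterion, and branching on tasks and on the number of tasks per machine. The rate is exact: if the processing times are bounded, then the optimal value of every three-machine instance is verified by some tree with $2^{n/3}n^{\mathcal O(1)}$ leaves. For four machines, bounded times, and branching on tasks, the exact rate is $2^{n/2}$. With processing times of polynomial encoding length, three machines can require $2^{n^{\Omega(1)}}$ leaves even under arbitrary integer disjunctions, when these are also Lagrangian relaxed.

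**Keywords** unrelated parallel machines, makespan, Lagrangian relaxation, variable fixing, branch–and–bound tree size.

## 1 Introduction

In the problem $R||C_{\max}$, each of $n$ tasks is to be placed on one of $m$ machines. Task $j$ takes time $p_{ij}$ on machine $i$, and the largest machine load is minimized. Relaxing the assignment constraints leaves one binary knapsack problem per machine. Åblad, Strömberg, and Spensieri [2] combined this relaxation with variable fixing and a dominance criterion, and obtained an exact algorithm whose trees are very small in practice.

For $m=2$ they explained this behaviour by proving that there is no duality gap [2, Thm. 4]. For $m=3$ they gave a six-task instance with a gap, yet all their three-machine test instances were solved in the root node. This leaves open whether a weaker form of the two-machine theorem survives, namely that variable fixing and a modest amount of branching always close the gap. They also proposed to develop the branching rule and to branch on *aggregated variables*, which count the tasks on a machine.

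We determine what these measures can achieve in the worst case. Suppose that the processing times are bounded by a sufficiently large constant and that one branches on tasks. Up to polynomial factors, the worst-case number of leaves in a smallest tree is then as follows.

| Machines | Leaves | Source |
|---|---|---|
| 2 | $1$ | [2, Thm. 4] |
| 3 | $2^{n/3}$ | Theorems 3 and 8 |
| 4 | $2^{n/2}$ | Theorems 5 and 8 |

Variable fixing and dominance change neither rate, and aggregated variables do not change the rate for three machines. We also show that, with large processing times, the three-machine relaxation can imitate the linear programming (LP) relaxation of a general system of binary equations. This gives a superpolynomial lower bound for general disjunctions (Theorem 11).

Section 2 reviews related work and Section 3 defines the trees. The instances are constructed in Section 4, and the matching upper bound is proved in Section 5. Section 6 treats general disjunctions and Section 7 concludes.

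## 2 Related work

In 1974, Jeroslow [11] used a parity argument to show that LP-based branch–and–bound can need exponentially many nodes. His example corresponds to an odd number of equal tasks on two machines. In 1980, Chvátal [3] gave knapsack problems that also resist dominance and divisibility arguments, and in 2004, Aardal and Lenstra [1] derived hard knapsack equations from the Frobenius problem. The Lagrangian subproblems solve any single knapsack exactly, so these examples do not apply here. We use the same kind of arithmetic obstruction, but spread it over several machines so that no subproblem detects it.

In 1997, Martello et al. [13] proposed the relaxation considered here. Its primal form is known as the configuration LP. In 2014, Verschae and Wiese [16] showed that its integrality gap tends to 2 as $m$ grows. For identical machines, Kurpisz et al. [12] in 2018 and Verdugo et al. [15] in 2020 showed that a gap survives linearly many rounds of lift-and-project hierarchies. These constructions also use a growing number of machines. On the positive side, Encz et al. [8] obtained approximation schemes from branch–and–bound for fixed $m$ in 2025, and Dey et al. [6] bounded branch–and–price trees for random two-stage packing programs in 2026. We know of no earlier exponential lower bound for the Lagrangian method for $R||C_{\max}$ with a fixed number of machines.

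Our upper bound uses a principle going back to Gomory [10]: far from the variable bounds, integrality amounts to congruence conditions. Section 6 rests on the interpolation theorem of Gläser and Pfetsch [9] and on a circuit lower bound of Pudlák [14]. The transfer of tree lower bounds through integral affine maps is taken from Dey et al. [5], and our embedding is in the spirit of the universality theorem of De Loera and Onn [4].

## 3 Branch–and–bound with the Lagrangian bound

Let $\mathcal I$ be the set of machines, $\mathcal J$ the set of tasks, and $z^*$ the optimal makespan. All $p_{ij}$ are positive integers. For a possibly fractional assignment $\boldsymbol x$, write $\ell_i(\boldsymbol x):=\sum_j p_{ij}x_{ij}$ for the load of machine $i$ and $y_i:=\sum_j x_{ij}$ for its aggregated variable.

A *node* specifies a set $\mathcal I_j\subseteq\mathcal I$ of permitted machines for each task and an interval for each $y_i$. The root has no restrictions. For a given node, let $X_i(z)$ be the set of binary vectors $\boldsymbol x_{i\cdot}$ with load at most $z$ and $y_i$ in its interval, such that $x_{ij}=0$ if $i\notin\mathcal I_j$ and $x_{ij}=1$ if $\mathcal I_j=\{i\}$. Define

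$$Q(z):=\Big\{\boldsymbol x \;\Big|\; \boldsymbol x_{i\cdot}\in\operatorname{conv}X_i(z),\ i\in\mathcal I;\ \ \sum_{i\in\mathcal I}x_{ij}=1,\ j\in\mathcal J\Big\}.\tag{1}$$

Let $f(z,\boldsymbol u):=\sum_i\max\{\sum_j u_jx_{ij}\mid \boldsymbol x_{i\cdot}\in X_i(z)\}$ be the value of the knapsack subproblems. By separation, $Q(z)=\emptyset$ if and only if $f(z,\boldsymbol u)<\sum_ju_j$ for some multipliers $\boldsymbol u$. Hence the least $z$ with $Q(z)\ne\emptyset$ is the best value of the bound [2, (18)]. Moreover, the dual function

$$h(\boldsymbol u)=\sum_{j\in\mathcal J}u_j+\min_{\underline z\le z\le\overline z}\big(z-f(z,\boldsymbol u)\big)$$

is at most $z$ whenever $\underline z\le z\le\overline z$ and $Q(z)\neq\emptyset$. Since the incumbent value $\overline z$ is at least $z^*$, a node can be discarded only if $Q:=Q(z^*-1)$ is empty.

A *proof tree* is a finite tree of nodes, starting at the root, in which every leaf has $Q=\emptyset$. The children of each inner node arise by one of four operations.

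- **(B) Task branching.** One set $\mathcal I_j$ is split into two parts.
- **(A) Aggregated branching.** The children impose $y_i\le k$ and $y_i\ge k+1$, for an integer $k$.
- **(F) Variable fixing.** If no point of $Q$ has $x_{ij}=1$, then $i$ is deleted from $\mathcal I_j$.
- **(D) Dominance.** Let $j\ne j'$, $i\in\mathcal I_j\subseteq\mathcal I_{j'}$, $p_{ij}\le p_{ij'}$, and $p_{kj}\ge p_{kj'}$ for all $k\in\mathcal I_j\setminus\{i\}$. If no point of $Q$ has $x_{ij}=x_{ij'}=1$, then $i$ is deleted from $\mathcal I_{j'}$.

Operations (F) and (D) model the criteria of [2, Sec. 3.1], with the best multipliers chosen separately for every test. The inclusion in (D) ensures that exchanging the two tasks stays within the node. Both operations create a single child. Since we count leaves, they may be repeated at no cost.

## 4 Instances that require large trees

The instances below have no schedule of a certain makespan $z$, because the total slack cannot be divided among the machines. To show that the relaxation overlooks this, we use the following fact.

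▶ **Lemma 1.** *Let $L\subseteq\mathbb Z^r$ be a lattice, and let $\boldsymbol w\in\mathbb Z^r$ satisfy $\{\boldsymbol w^\top\boldsymbol d\mid \boldsymbol d\in L\}=\gamma\mathbb Z$ with $\gamma>0$. Let $b$ be a multiple of $\gamma$. Then every $\boldsymbol d\in\operatorname{span}L$ with $\boldsymbol w^\top \boldsymbol d\le b$ is a convex combination of points $\boldsymbol d'\in L$ with $\boldsymbol w^\top\boldsymbol d'\le b$.*

**Proof.** Choose a basis of $L$ whose first vector has inner product $\gamma$ with $\boldsymbol w$ and whose other vectors are orthogonal to $\boldsymbol w$. In this basis the first coordinate of $\boldsymbol d$ is at most the integer $b/\gamma$. Rounding each coordinate up or down gives the required points. ◀

### 4.1 Three machines

For a positive integer $N$, consider the following instance with $n=12N+3$ tasks.

| Number of tasks | $2N$ | $2N$ | $2N$ | $2N$ | $2N$ | $2N$ | 1 | 1 | 1 |
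|---|---|---|---|---|---|---|---|---|---|
| Machine 1 | 18 | 42 | 20 | 40 | 50 | 50 | 15 | 50 | 50 |
| Machine 2 | 18 | 42 | 50 | 50 | 15 | 45 | 50 | 10 | 50 |
| Machine 3 | 50 | 50 | 20 | 40 | 15 | 45 | 50 | 50 | 13 |

The first six columns are the *types*. A machine is *regular* for a task if the time is below 50. Each type $t$ has two regular machines and the same time $w_t$ on both. An assignment is *balanced* if it uses only regular machines and puts $N$ tasks of every type on each of the type's two machines.

Set $z:=120N+13$. In every balanced assignment the slacks $z-\ell_i$ are

$$\boldsymbol\delta=(-2,\,3,\,0),$$

with sum 1. Let $\boldsymbol q:=(2,3,5)$. Then $q_i$ divides $\delta_i$ and the time of every type for which machine $i$ is regular.

It follows that $z^*>z$. Indeed, using an irregular machine makes the total slack negative. Otherwise the three slacks are multiples of 2, 3, and 5, respectively, with sum 1, so one of them is negative. In particular, $Q(z)\subseteq Q$ at every node.

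A node is *balanced* if some balanced assignment satisfies its restrictions. A task is *free* if $\mathcal I_j$ contains two regular machines. At a balanced node, let $a_t$ and $b_t$ be the numbers of free tasks of type $t$ that a balanced assignment puts on the two machines of that type. These numbers depend only on the node, since the positions of the other tasks are forced.

▶ **Lemma 2.** *There is a constant $K$, independent of $N$, such that $Q(z)\ne\emptyset$ at every balanced node in which at least five types satisfy $a_t,b_t\ge K$.*

**Proof.** Call five such types *active*. On two of the three pairs of machines both types are active, and these two pairs connect all machines. On such a pair, exchanging equal real amounts of the two types transfers any desired load without changing the numbers of tasks. Since $\sum_i\delta_i\geq0$, we can therefore choose real changes $d_{it}$ in the number of tasks of active type $t$ on its regular machine $i$ such that

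$$d_{it}+d_{kt}=0\ \text{ for the machines } i,k \text{ of type } t,\qquad \sum_t d_{it}=0,\qquad \sum_t w_td_{it}\le\delta_i .\tag{2}$$

Fix one solution for each of the six possible sets of active types.

The regular type times on the three machines are

$$\{18,20\}\cup\{40,42\},\qquad\{15,18\}\cup\{42,45\},\qquad\{15,20\}\cup\{40,45\}.$$

Thus machine $i$ has two active types whose times differ by exactly $q_i$. Apply Lemma 1 to the lattice of integer vectors with zero sum, with $\gamma=q_i$ and $b=\delta_i$. It expresses $\boldsymbol d_{i\cdot}$ as a convex combination of integer vectors $\boldsymbol d'$ with $\sum_td'_t=0$ and $\sum_tw_td'_t\le\delta_i$. Only finitely many vectors occur. Let $K\geq1$ be an integer bounding the absolute values of their entries.

Take a balanced assignment $\sigma$ of the node. For each active type $t$, select $K$ free tasks on each of its machines. Give each of these $2K$ tasks the fraction $(K+d_{it})/(2K)$ on its regular machine $i$, and assign all other tasks as in $\sigma$. By (2), the resulting point $\boldsymbol x$ satisfies the assignment constraints.

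For a machine $i$, draw $\boldsymbol d'$ according to the convex combination above. Then choose uniformly $K+d'_t$ of the selected tasks of each of its active types, and add the unselected tasks that $\sigma$ puts on $i$. This set has as many tasks as in $\sigma$, and its load is at most $\ell_i(\sigma)+\delta_i=z$. Its incidence vector thus lies in $X_i(z)$, and has expectation $\boldsymbol x_{i\cdot}$. Hence $\boldsymbol x\in Q(z)$. ◀

▶ **Theorem 3.** *Every proof tree for the three-machine instance above has $\Omega(2^{n/3}/n)$ leaves.*

**Proof.** At a balanced node, call a type *rich* if $a_t,b_t\ge K+2$. Define

$$\varphi_t:=\begin{cases}\dbinom{a_t+b_t-2K-2}{a_t-K-1},&\text{if } t \text{ is rich},\\[2mm]1,&\text{otherwise},\end{cases}\qquad\qquad \Phi:=\min_{t\ne t'}\varphi_t\varphi_{t'}.\tag{3}$$

We show, by induction from the leaves, that the subtree of a balanced node has at least $\Phi$ leaves. This is trivial if $\Phi=1$. If $\Phi>1$, then at least five types are rich, and the node is not a leaf by Lemma 2. That lemma still applies after fixing two tasks, which gives:

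(∗) If a balanced assignment of the node puts one or two given tasks on machine $i$, then some point of $Q$ assigns them entirely to $i$.

*Branching.* Suppose that (B) separates the regular machines of a free task of a rich type $t$. Both children are balanced, with $(a_t,b_t)$ replaced by $(a_t-1,b_t)$ and $(a_t,b_t-1)$. By Pascal's rule, their values of $\varphi_t$ add up to that of the parent. As a function of $\varphi_t$, the quantity $\Phi$ has the form $\min\{\alpha\varphi_t,\beta\}$, which is subadditive. The induction step follows.

For any other use of (B), and for (A), take a child that contains a balanced assignment. It has the same values $\varphi_t$ as its parent.

*Fixing and dominance.* Suppose that $i$ is deleted from $\mathcal I_{j'}$. If no balanced assignment of the node puts $j'$ on $i$, then the child is balanced and no rich type loses a free task. Hence $\Phi$ is unchanged.

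Otherwise, let $\sigma$ be a balanced assignment of the node with $j'$ on $i$. By (∗), the operation is (D), say with partner $j$, and $\sigma$ puts $j$ on a machine $k\ne i$. The inequalities $p_{ij}\le p_{ij'}$ and $p_{kj'}\le p_{kj}$ show that $i$ and $k$ are regular for both tasks and that the tasks have the same type. Both are free, since $i,k\in\mathcal I_j\subseteq\mathcal I_{j'}$.

If this type were rich, we could exchange $j$ with a free task of the same type on $i$, other than $j'$. Both $j$ and $j'$ would then be on $i$, and (∗) would rule out (D). So the type is not rich. Exchanging $j$ and $j'$ in $\sigma$ shows that the child is balanced, and again $\Phi$ is unchanged.

At the root, for $N\ge K+2$,

$$\Phi=\binom{2(N-K-1)}{N-K-1}^{2}=\Omega(2^{4N}/N).$$

Since $n=12N+3$, the theorem follows. ◀

▶ Remark 4. The processing times lie in the range $\{10,\dots,100\}$ of the uncorrelated test instances in [2]. A balanced assignment has makespan $z+2$, so it is within one time unit of the optimum. The large tree is needed only to verify optimality, and better heuristics cannot avoid it.

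### 4.2 Four machines

▶ **Theorem 5.** *For every $N$ there is a four-machine instance with $n=12N+4$ tasks and processing times at most $10^6$ for which every proof tree using (B), (F), and (D) has $\Omega(2^{n/2}/n^{3/2})$ leaves.*

**Proof.** We use the following data.

| $i$ | $q_i$ | $c_i$ | $\delta_i$ | $\delta_i \bmod q_iq_k$ for $k\ne i$ |
|---|---|---|---|---|
| 1 | 5 | 231 | 1130 | 10, 10, 5 |
| 2 | 7 | 180 | 952 | 7, 0, 7 |
| 3 | 8 | 165 | −1000 | 0, 8, 8 |
| 4 | 9 | 154 | −1071 | 9, 0, 9 |

The $q_i$ are pairwise coprime, $q_i$ divides $\delta_i$, and $\sum_i\delta_i=11$. Also $c_i\sum_{k\ne i}q_iq_k=27720$ for every $i$.

For each pair $t=\{i,k\}$ there is a type with $2N$ tasks of *work* $w_t:=q_iq_k$. Its regular machines are $i$ and $k$, with times $c_iw_t$ and $c_kw_t$. Each machine $i$ has one further task, regular only there, with time $300000-c_i\delta_i$. All other times equal $10^6$. Put $z:=27720N+300000$, and measure the slack of machine $i$ as $(z-\ell_i)/c_i$. Balanced assignments have slack vector $\boldsymbol\delta$.

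In these units a task costs less than 3100 on a regular machine and more than 4300 on an irregular one. An irregular assignment thus has negative total slack. In a regular assignment the slacks are multiples of 5, 7, 8, and 9 with sum 11, so one of them is negative. Hence $z^*>z$.

Next, Lemma 2 holds for this instance with four active types, at nodes where the $y_i$ are unrestricted. To see this, let $\gamma_i$ be the greatest common divisor of the active works on machine $i$, and let $r_i:=\delta_i\bmod\gamma_i$. A machine with at least two active types has $\gamma_i=q_i$ and $r_i=0$. Every machine has an active type, and at most one machine has only one. For that machine the table gives $r_i\le10$. Therefore $\sum_i(\delta_i-r_i)\ge0$.

The four active pairs connect the machines. Hence there are real changes $d_{it}$, opposite on the two machines of each type, with $\sum_tw_td_{it}\le\delta_i-r_i$ for all $i$. Lemma 1 applies with the full integer lattice and $b=\delta_i-r_i$. The point of $Q(z)$ is then constructed as in Lemma 2.

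The induction in Theorem 3 now applies, with $\Phi$ defined as the least product of the values $\varphi_t$ of three distinct types. At the root, $\Phi=\Omega(2^{6N}/N^{3/2})$. ◀

## 5 A matching upper bound

In this section $m\in\{3,4\}$, all processing times are at most a constant $P$, and $z:=z^*-1$. We branch only on single variables $x_{ij}$, which is a special case of (B).

The idea is to choose a central machine and to enumerate the tasks that cannot use it. The other machines can then round their loads up and pass the surplus capacity to the centre. This needs many movable tasks, which a polynomial amount of additional branching provides.

### 5.1 Clean nodes

A task is *open* if $|\mathcal I_j|\ge2$. For machines $i<k$ and times $a,b$, the tasks with $i,k\in\mathcal I_j$ and $(p_{ij},p_{kj})=(a,b)$ form a *class*. There are at most $6P^2$ classes, and they can only shrink under branching. The *width* of such a class $S$ is

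$$\max_{\boldsymbol x\in Q}\ \sum_{j\in S}\min\{x_{ij},x_{kj}\}.$$

For an integer $W$, a node is *$W$-clean* if $Q\ne\emptyset$ and every non-empty class has width greater than $W$.

▶ **Lemma 6.** *Below every node there is a tree with at most $(n+1)^{6P^2(2W+1)}$ leaves, each of which is $W$-clean or has $Q=\emptyset$.*

**Proof.** Suppose that $Q\neq\emptyset$ and that a non-empty class $S$ on machines $i,k$ has width at most $W$. By the minimax theorem, there are $\theta_j\in[0,1]$ such that

$$\sum_{j\in S}\big(\theta_jx_{ij}+(1-\theta_j)x_{kj}\big)\le W,\qquad \boldsymbol x\in Q.$$

For each $j\in S$, select one of its two variables with coefficient at least $1/2$. The selected variables sum to at most $2W$ on $Q$. Branch on them in turn, stopping when $2W+1$ of them equal one, since $Q$ is then empty.

This creates at most $(n+1)^{2W+1}$ leaves. In each of them, $Q$ or the class is empty. We repeat the step as long as necessary, which is at most $6P^2$ times along any path. ◀

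Moving task $j$ from $i$ to $k$ adds the *move* $p_{kj}\boldsymbol e_k-p_{ij}\boldsymbol e_i$ to the load vector. Put $G:=(2P)^4$. There are finitely many sets of moves, and finitely many integer vectors of bounded norm. Hence there is a positive integer $M$, depending only on $P$, with the following property.

(∗∗) If $\|\boldsymbol v\|_\infty\le6GP^2$ and $\boldsymbol v$ is a non-negative integer combination of a set of moves, then $\boldsymbol v$ is a sum of at most $M$ moves from that set, with repetitions allowed.

Define $W_2:=6P^2(M+G)$ and $W_1:=PW_2$.

▶ **Lemma 7.** *Every $W_2$-clean node has a point $\boldsymbol x\in Q$ and an integral assignment $\sigma$ respecting the sets $\mathcal I_j$ such that*

*(i) $|\ell_i(\sigma)-\ell_i(\boldsymbol x)|\le GP$ for every machine $i$;*

*(ii) $\sigma$ puts at least $M$ tasks of every non-empty class on each of the two machines of that class.*

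**Proof.** Let $\boldsymbol x$ be the average of points attaining the widths of the non-empty classes, or any point of $Q$ if there are none. Every such class has total fraction at least $M+G$ on each of its machines.

Group the tasks by their processing times and their set $\mathcal I_j$. There are at most $G$ groups, and every class is a union of groups. Within each group, round the total fractions on the machines up or down while preserving their sum, and assign the tasks accordingly. Each total changes by less than one, which gives (i) and (ii). ◀

### 5.2 Construction of the tree

▶ **Theorem 8.** *For every $P$ there is a constant $c$ such that every instance with $m\in\{3,4\}$ and processing times at most $P$ has a proof tree with at most $(n+1)^c\,2^{(1-2/m)n}$ leaves. The tree uses only branching on single variables.*

**Proof.** *Step 1: cleaning.* Apply Lemma 6 to the root with $W=W_1$, and consider a $W_1$-clean leaf $\mathcal N_1$. Join two machines if they share a non-empty class. The node decomposes into independent problems, one for each connected component.

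Since $z<z^*$, some component $C$ has no schedule of makespan at most $z$ that respects $\mathcal N_1$. We disregard all other machines and their tasks. Since $Q\ne\emptyset$, we have $|C|\ge2$.

The moves permitted at $\mathcal N_1$ do not span $\mathbb R^C$. Otherwise $|C|$ of them have a determinant of absolute value $D$ with $1\le D\le G$, and the permitted moves generate all of $D\mathbb Z^C$. Choose a multiple $s$ of $D$ in $[GP,GP+G]$. By (∗∗), the vector $-s\boldsymbol 1$ is a sum of at most $M$ permitted moves. By Lemma 7, these moves can be applied to distinct tasks of $\sigma$, and the resulting loads are at most $z$. This contradicts the choice of $C$.

There is therefore a non-zero rational vector $\boldsymbol\lambda$ with

$$\lambda_ip_{ij}=\lambda_kp_{kj}\qquad\text{whenever } i,k\in\mathcal I_j \text{ at } \mathcal N_1.\tag{4}$$

Since $C$ is connected, we may take $\boldsymbol\lambda>\boldsymbol 0$.

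*Step 2: enumeration.* Averaging over the machines gives

$$\frac1{|C|}\sum_{k\in C}\ \sum_{j:\,k\notin\mathcal I_j}\log_2|\mathcal I_j|=\sum_j\Big(1-\frac{|\mathcal I_j|}{|C|}\Big)\log_2|\mathcal I_j|\le\Big(1-\frac2m\Big)n,\tag{5}$$

because $(1-r/m)\log_2r$ is maximized over the integers $1\le r\le m$ at $r=2$. Choose a *centre* $k^*\in C$ whose term is at most the average. Enumerate all assignments of the tasks with $k^*\notin\mathcal I_j$. This creates at most $2^{(1-2/m)n}$ nodes.

*Step 3: cleaning again.* Apply Lemma 6 with $W=W_2$ to each of these nodes. The tree now has the stated size. It remains to show that all the new leaves have $Q=\emptyset$.

Suppose instead that one of them, $\mathcal N_2$, is $W_2$-clean, and take $\boldsymbol x$ and $\sigma$ from Lemma 7 for this node. Call a move *available* if at least $M$ tasks can make it from their position in $\sigma$, with a destination permitted at $\mathcal N_1$. Any $M$ available moves can be applied to distinct tasks.

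*Claim.* Let $A$ be a union of components of $\mathcal N_2$, and let $k\in A$. Assume that:

- (a) every machine in $A\setminus\{k\}$ is permitted at $\mathcal N_2$ for some open task;
- (b) every task on $A$ that is open at $\mathcal N_2$ was permitted on $k$ at $\mathcal N_1$;
- (c) the available moves within $A$ form a strongly connected digraph on $A$.

Then the tasks on $A$ can be reassigned within $A$, respecting $\mathcal N_1$, so that all loads on $A$ are at most $z$.

To prove the claim, note from (4) that a move from $i$ to $i'$ is a positive rational multiple of $\boldsymbol e_{i'}/\lambda_{i'}-\boldsymbol e_i/\lambda_i$. By (c), every available move within $A$ lies on a directed cycle, and some positive integer combination of the moves on that cycle vanishes. The non-negative integer combinations of the available moves within $A$ thus form a group $\Lambda$.

Fix $i\in A\setminus\{k\}$ and put $\boldsymbol g_i:=(\lambda_i/\lambda_k)\boldsymbol e_k-\boldsymbol e_i$. Let $\gamma_i$ be the greatest common divisor of the times $p_{ij}$ of the open tasks permitted on $i$ at $\mathcal N_2$. By (b), (4), and Lemma 7(ii), the move $p_{ij}\boldsymbol g_i$ is available for each such task. Hence $\gamma_i\boldsymbol g_i\in\Lambda$ and $\|\boldsymbol g_i\|_\infty\le P$.

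Let $\ell'_i$ be the least integer that is at least $\ell_i(\boldsymbol x)$ and congruent to $\ell_i(\sigma)$ modulo $\gamma_i$. Every vector in $X_i(z)$ has its load in this congruence class. Since $\boldsymbol x_{i\cdot}\in\operatorname{conv}X_i(z)$, one of these vectors has load at least $\ell_i(\boldsymbol x)$. Therefore $\ell'_i\le z$. The vector

$$\boldsymbol v:=\sum_{i\in A\setminus\{k\}}\big(\ell_i(\sigma)-\ell'_i\big)\,\boldsymbol g_i$$

belongs to $\Lambda$ and satisfies $\|\boldsymbol v\|_\infty\le3P(GP+P)\le6GP^2$. By (∗∗), it can be realized by moving at most $M$ tasks.

Each machine $i\in A\setminus\{k\}$ then has load $\ell'_i\ge\ell_i(\boldsymbol x)$. By (4), the sum $\sum_{i\in A}\lambda_i\ell_i$ is the same for the new assignment as for $\boldsymbol x$. The load of $k$ is thus at most $\ell_k(\boldsymbol x)\le z$, which proves the claim.

Every component of $\mathcal N_2$ satisfies (a) and (c), the latter by Lemma 7(ii). Condition (b) holds for the component of $k^*$ with $k=k^*$, by Step 2. It also holds for every component with at most two machines, with any of them as $k$. We thus obtain a schedule for $C$, unless $|C|=4$ and the components are $\{k^*\}$ and $C\setminus\{k^*\}$. In that situation there are two cases.

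- Suppose $\ell_{k^*}(\sigma)\le z-3GP^2$. Move open tasks from each other machine to $k^*$ until that machine has load at most $z$. This is possible because its fixed tasks have load at most $z$. By Lemma 7(i), at most $3GP$ tasks are moved, so they fit on $k^*$.
- Suppose $\ell_{k^*}(\sigma)>z-3GP^2$. At $\mathcal N_1$, some class involving $k^*$ has width greater than $W_1$, so the tasks then fixed on $k^*$ have load at most $z-W_1$. Hence $\sigma$ puts on $k^*$ at least $(W_1-3GP^2)/P\ge3P^2M$ tasks that were open at $\mathcal N_1$. At most $3P^2$ different moves leave $k^*$, so one of them is available. Moves into $k^*$ are available by Step 2, (4), and Lemma 7(ii). The claim therefore applies with $A=C$ and $k=k^*$.

In all cases $C$ has a schedule of makespan at most $z$ respecting $\mathcal N_1$, a contradiction. ◀

Theorems 3, 5, and 8 combine as follows.

▶ **Corollary 9.** *Let $T_m(n,P)$ be the number of leaves of a smallest proof tree using (B), maximized over the instances with $m$ machines, at most $n$ tasks, and times at most $P$. For fixed $P$,*

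$$\log_2T_3(n,P)=\frac n3+\mathcal O(\log n)\quad(P\ge50),\qquad \log_2T_4(n,P)=\frac n2+\mathcal O(\log n)\quad(P\ge10^6).$$

*Both formulas remain valid if (F) and (D) are allowed, and the first also if (A) is allowed.*

## 6 Branching on general disjunctions

The instances of Section 4 have few types of tasks, which a more general branching rule could exploit. We now show that no choice of integer disjunctions gives polynomial trees for all three-machine instances.

A *general tree* branches into $\boldsymbol\pi^\top\boldsymbol x\le\pi_0$ and $\boldsymbol\pi^\top\boldsymbol x\ge\pi_0+1$, for arbitrary integer $(\boldsymbol\pi,\pi_0)$. At every leaf, no point of the root polytope $Q$ may satisfy all the branching inequalities. This is the pruning obtained when these inequalities are Lagrangian relaxed together with the assignment constraints. Operation (B) is a special case, and (F) is a branching in which one child is a leaf.

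▶ **Lemma 10.** *Let $\Pi$ be the set of points in a unit cube that satisfy a system of equations with coefficients in $\{0,\pm1\}$ and integer right-hand sides. One can construct in polynomial time a three-machine instance, an integer $z$, and an affine map $\psi$ with integer coefficients such that $\psi(\Pi)\subseteq Q(z)$ at the root. Moreover, $z^*\le z$ if and only if $\Pi$ contains a binary point.*

**Proof.** For each occurrence $o$ of a variable $\xi$ in an equation, introduce two variables $\eta_o,\zeta_o\in[0,1]$. Rewrite the system in three blocks:

1. the equations $\eta_o=\xi$;
2. the equations $\zeta_o=\eta_o$;
3. the original equations, written in the variables $\zeta_o$.

Any two blocks define an integral polytope in the cube. Indeed, after equal variables are identified, only equations with coefficients $\pm1$ and disjoint supports remain.

Let $\boldsymbol s=(s_1,\dots,s_d)$ list all the variables. Number the equations $0,\dots,E-1$, and let $\rho_e(\boldsymbol s)$ be the residual of equation $e$. Choose an integer $D\ge2$ exceeding every $|\rho_e|$ on the cube. For the blocks $i=1,2,3$, define

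$$F_i(\boldsymbol s):=\sum_{k=1}^dD^{E+k}s_k+\sum_{e\in\text{block }i}D^e\rho_e(\boldsymbol s).$$

The coefficient $w_{ik}$ of $s_k$ in $F_i$ is a positive integer.

Create a task $(i,k)$ with time $w_{ik}$ on machines $i$ and $i+1$, with indices modulo 3. Let $s^i_k$ indicate that it is assigned to machine $i$. For a sufficiently large $z$, add one task per machine so that the load of machine $i$ equals

$$z+F_i(\boldsymbol s^i)-F_{i-1}(\boldsymbol s^{i-1}).\tag{6}$$

Set all remaining times to $z+1$.

The three loads (6) sum to $3z$, so in a schedule of makespan at most $z$ they all equal $z$. The difference in (6) is an expansion in powers of $D$ whose digits have absolute value below $D$. It vanishes only if all its digits vanish. Hence $\boldsymbol s^1=\boldsymbol s^2=\boldsymbol s^3$ is a binary solution of all three blocks.

Conversely, extend a point of $\Pi$ to $\boldsymbol s$, and let $\psi$ set $\boldsymbol s^1=\boldsymbol s^2=\boldsymbol s^3=\boldsymbol s$. Binary points are mapped to schedules of makespan $z$. In general, for each $i$, the point $\boldsymbol s$ is a convex combination of binary solutions of blocks $i$ and $i-1$. By (6), each of these gives a vector in $X_i(z)$. The image therefore lies in $Q(z)$. ◀

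We combine this with two known results.

**(I)** (Gläser and Pfetsch [9].) Consider an integer system $A\boldsymbol\alpha+C\boldsymbol g\le\boldsymbol a$, $B\boldsymbol\beta+C'\boldsymbol g\le\boldsymbol b$ of encoding length $L$, with all variables in $[0,1]$, $C\ge0$, and $C'\le0$. Suppose that some tree of integer disjunctions has $S$ leaves, all of them LP-infeasible. Then a monotone real circuit of size $(LS)^{\mathcal O(\log L)}$ separates the binary $\boldsymbol g$ for which the first subsystem has a binary solution from those for which the second has one.

**(II)** (Pudlák [14].) For a suitable $\kappa=\kappa(r)$, every monotone real circuit separating the $r$-vertex graphs with a $\kappa$-clique from the $(\kappa-1)$-colourable ones has size $2^{r^{\Omega(1)}}$.

▶ **Theorem 11.** *There is an infinite family of three-machine instances, of encoding length polynomial in $n$, for which every general tree has $2^{n^{\Omega(1)}}$ leaves.*

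**Proof.** Express the statements "the graph $\boldsymbol g'$ is $(\kappa-1)$-colourable" and "the graph $\boldsymbol g''$ has a $\kappa$-clique" by 3-CNF formulas of size polynomial in $r$, with auxiliary variables and on disjoint sets of variables [7]. Turn each clause into an equation by adding two binary slack variables. Add the constraints $\boldsymbol g\le\boldsymbol g'$ and $\boldsymbol g''\le\boldsymbol g$. The resulting system has the form in (I) and has no binary solution.

The slacks $\boldsymbol g'-\boldsymbol g$ and $\boldsymbol g-\boldsymbol g''$ are integral affine functions with values in $[0,1]$ on the LP relaxation. Introducing them as variables gives a system of equations to which Lemma 10 applies. The resulting instance has $z<z^*$, so an integral affine map sends the LP relaxation into $Q$.

Substitute this map into a general tree with $S$ leaves. Integer disjunctions remain integer disjunctions, and every leaf becomes LP-infeasible. By (I) and (II), $(LS)^{\mathcal O(\log L)}\ge2^{r^{\Omega(1)}}$. Since $L$ and $n$ are polynomial in $r$, the theorem follows. ◀

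## 7 Conclusion

The exactness of the Lagrangian bound for two machines does not extend to three, even in the weak form of subexponential trees under branching on tasks. For processing times bounded by a sufficiently large constant, the worst-case size of a smallest tree is $2^{n/3}$ for three machines and $2^{n/2}$ for four, up to polynomial factors. Variable fixing and dominance do not lower these rates, and aggregated branching does not lower the first.

Some questions remain. First, we have not determined the rate for $m\ge5$. There, Step 3 of Theorem 8 can produce a component of three machines that our argument does not handle. Second, the rates may be larger when the processing times grow with $n$, and aggregated branching may help for $m=4$. Third, Theorem 8 is an existence result with a large polynomial factor. It would be interesting to test whether its main ingredient, branching first on the tasks that cannot use a chosen central machine, is useful in practice.
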